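\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\uu}{\mathsf{u}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\tmin}{\underline{\theta}_\star}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title[Signal recovery by the asynchronous sampler]{Signal recovery by the asynchronous spike and slab sampler: a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{62F15, 62J05, 60J22}
\keywords{Bayesian variable selection, Asynchronous MCMC sampling, MCMC mixing}

\begin{abstract}
The main theorem of Atchad\'e and Wang (arXiv:2108.06446) states that in sparse linear regression their asynchronous sampler finds each relevant variable in $O(p/J)$ iterations, where $p$ is the number of regressors and $J$ the number updated per iteration. We show by two examples that the theorem is false as printed, and we give a short, self-contained proof of a corrected version. The correction restricts the sparsity parameter of the prior, and adds an error term that is negligible over polynomially many iterations. The proof uses no coupling, and it improves the rate and removes the restriction on $J$.
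\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Spike and slab priors are a standard tool for Bayesian variable selection (\cite{MB88,GM97}), but their posterior distributions are costly to sample in high dimensions. We consider a linear regression with data $\D=(Y,X)\in\mathbb{R}^n\times\mathbb{R}^{n\times p}$ and known noise level $\sigma$. The prior of \cite{AB18}, with parameters $\uu,\rho_0,\rho_1$, leads to the following posterior for the model $\delta\in\{0,1\}^p$ and the coefficients $\theta\in\mathbb{R}^p$:
\begin{multline}\label{post}
\Pi(\delta,\theta\vert\D)\propto\left(p^{-\uu}\sqrt{\rho_1/\rho_0}\right)^{|\delta|}\\
\times\exp\left(-\frac{\rho_0}{2}\|\theta-\theta_\delta\|_2^2-\frac{\rho_1}{2}\|\theta_\delta\|_2^2-\frac{1}{2\sigma^2}\|Y-X\theta_\delta\|_2^2\right).
\end{multline}
Atchad\'e and Wang \cite{AW21} introduced a fast approximate sampler for (\ref{post}) that updates $J$ components of $\delta$ at once. Their main result (\cite[Theorem 5]{AW21}) asserts that, for each relevant variable, the inclusion probability along the chain approaches the posterior one at the rate $(1-3J/(10p))^k$. Their proof couples the chain with an exact Gibbs sampler. It relies on five technical lemmas and on a posterior sparsity theorem from \cite{AB18}.

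\subsection{Main contributions}
Our aim is a simpler proof of this result. It cannot be proved at its printed strength, because that statement is false (Proposition \ref{prop}). It lacks an upper bound on $\uu$. More seriously, it still fails once such a bound is added, because the chain need not stay sparse.

Theorem \ref{thm} is what we prove in its place. With the upper bound on $\uu$ as the only new hypothesis, the inequality of \cite{AW21} holds for every $k$, up to the probability that the chain is in a large model. If the lower bound on $\uu$ is also raised by a factor $\log p$, that probability is negligible for polynomially many iterations, and over that horizon the inequality holds as printed. In both cases $3/10$ improves to $3/5$, and $J$ is arbitrary.

The simplification comes from the fact that the two inclusion probabilities are both close to one, so that each can be bounded separately. This removes the coupling and all analysis of the exact sampler. For the posterior, a single inequality compares every model, of any size, with the true one. For the chain, a single sup-norm estimate handles the relevant and the irrelevant variables.

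\subsection{Related work}
The closest work is \cite{AW21}, whose coupling comes from \cite{DOR16}. All our comments refer to the arXiv version of August 2021; we have not compared it with the statement in the journal version \cite{AW23}. We keep two ideas from \cite{AW21}: in a sparse model the residual correlation of a variable is close to its true coefficient, and the error obeys a linear recursion one coordinate at a time. Bounding posterior odds against the true model is the usual route to selection consistency (\cite{NH14,YWJ16}), and sup-norm bounds under mutual incoherence are classical (\cite{Tropp04,Lounici08}). Guarantees for other spike and slab samplers can be found in \cite{YWJ16,ZYVRR22,KSTZ26}. In \cite{YWJ16,ZYVRR22} the model size is capped, which rules out the difficulty met here.

\subsection{Outline}
Section \ref{sec:algo} recalls the sampler. The theorem is stated in Section \ref{sec:theory} and the counterexamples in Section \ref{sec:examples}. Open points are listed in Section \ref{sec:conclusion}, and the proofs are in the appendix.

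\subsection{Notations}
We identify $\delta\in\{0,1\}^p$ with the set $\{j:\delta_j=1\}$, of size $|\delta|$. The vector $\theta_\delta\in\mathbb{R}^p$ is $\theta$ with its entries outside $\delta$ set to zero, and $[\theta]_\delta$ is the sub-vector indexed by $\delta$. For a matrix $x$, $x_j$ is its $j$-th column, $x_\delta$ the sub-matrix of columns in $\delta$, $x'$ its transpose, and $\|x\|_\infty$ its largest absolute row sum. The canonical basis is $e_1,e_2,\ldots$, and $Z$ is a standard normal variable.

\section{The asynchronous sampler}\label{sec:algo}

As in \cite[Theorem 5]{AW21}, we take throughout $\rho_1=1$, $\rho_0=n/\sigma^2$ and $\|X_j\|_2=\sqrt n$, and we run \cite[Algorithm 2]{AW21} from the null model with exact draws of $\theta$. Set $\sa=\uu\log p+\frac12\log\rho_0$.

\begin{algorithm}[Asynchronous sampler]\label{algo}
Start from $\delta^{(0)}=\emptyset$. Given $\delta^{(k)}=\delta$:
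\begin{description}
\item[(STEP 1)] Draw $\theta\sim\Pi(\cdot\vert\delta,\D)$.
\item[(STEP 2)] Independently, pick $\mathsf J\subseteq\{1,\ldots,p\}$ uniformly among the sets of size $J$. Put $\vartheta=\delta\setminus\mathsf J$ and $G_j=\langle X_j,Y-X\theta_\vartheta\rangle/\sigma^2$. For $j\notin\mathsf J$ keep $\delta_j^{(k+1)}=\delta_j$. For $j\in\mathsf J$, draw the $\delta_j^{(k+1)}$ as independent Bernoulli variables with log-odds
\[\Lambda_j=-\sa+\tfrac12(\rho_0-\rho_1)\theta_j^2+\theta_jG_j+\tfrac12\theta_j^2G_j^2 .\]
\end{description}
\end{algorithm}

It is convenient to rescale. Let $N=n/\sigma^2$, $x=X/\sqrt n$, $y=Y/\sigma$ and $\beta=\sqrt N\theta$, so that $x$ has unit columns. In (STEP 1) the $\beta_j$, $j\notin\delta$, are standard normal and independent of
\begin{equation}\label{gauss}
[\beta]_\delta\sim\mathbf N\left(M^{-1}x_\delta'y,\;M^{-1}\right),\qquad M=x_\delta'x_\delta+N^{-1}I .
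\end{equation}
In (STEP 2) we have $\theta_jG_j=\beta_jg_j$, where $g_j=\langle x_j,y-x\beta_\vartheta\rangle$. Since $w^2/4-1\leq w+w^2/2\leq w^2+1/2$ for all real $w$, for $N\geq1$ we get
\begin{equation}\label{odds}
-\sa-1+\tfrac14(\beta_jg_j)^2\;\leq\;\Lambda_j\;\leq\;-\sa+\tfrac12(1+\beta_j^2)+(\beta_jg_j)^2 .
\end{equation}
The update of $j$ returns $1$ with probability at most $e^{\Lambda_j}$, and $0$ with probability at most $e^{-\Lambda_j}$.

\section{Approximate correctness for linear regression models}\label{sec:theory}

We write $\PP,\PE$ for the randomness of the algorithm given the data, and $\PP_\star,\PE_\star$ for that of $Y$. The design is nonrandom. The following is Assumption H3 of \cite{AW21}.

\begin{assumption}\label{H}
There are positive constants $c_0,c_1,c_2$ and $\theta_\star\in\mathbb R^p$ such that:
\begin{enumerate}
\item $|\langle X_i,X_j\rangle|\leq\sqrt{c_0n\log p}$ for $i\neq j$;
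\item $\varepsilon=(Y-X\theta_\star)/\sigma$ is centered, and $\PP_\star(|\langle v,\varepsilon\rangle|>t)\leq c_1e^{-t^2/2}$ for all unit vectors $v$ and all $t\geq0$;
\item $n\leq c_2p$ and $\|\theta_\star\|_\infty\leq c_2\log p$.
\end{enumerate}
\end{assumption}

Let $\delta_\star$ be the support of $\theta_\star$, $s=|\delta_\star|\geq1$ and $\tmin=\min_{j\in\delta_\star}|\theta_{\star j}|$. The quantity of interest is
\[D_k=\PE_\star\left[\max_{j\in\delta_\star}\left|\PP(\delta_j^{(k)}=1)-\Pi(\delta_j=1\vert\D)\right|\right].\]
The assertion of \cite[Theorem 5]{AW21} is that, for some positive $C_1,C_2,C_3$ depending only on $\sigma^2,\|\theta_\star\|_\infty,c_0,c_1,c_2$, the conditions
\begin{equation}\label{aw:cond}
n\geq C_1\max\left(\frac{(1+s^3)\log p}{\tmin^2},\;\frac{J^2\log p}{\tmin^2},\;(\log p)^3\right),\qquad \uu\geq C_2(1+s)^2
\end{equation}
imply, for all $k\geq1$,
\begin{equation}\label{aw:bound}
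D_k\leq\left(1-\frac{3}{10}\frac Jp\right)^k+10\left(e^{-C_3\tmin\sqrt n}+\frac1p\right).
\end{equation}
We refute this in Section \ref{sec:examples}. For the corrected statement, set
\[m=\frac14\sqrt{\frac{n}{c_0\log p}},\qquad R_k=\max_{0\leq t<k}\PP\left(|\delta^{(t)}|>m\right),\qquad \lambda=\frac{\sqrt{\uu\log p}}{1+s}.\]

\begin{theorem}\label{thm}
Assume H\ref{H}. There are constants $C_1,C_2$, depending only on $\sigma^2$, $\|\theta_\star\|_\infty$, $c_0,c_1,c_2$, such that the following holds whenever $n,p\geq2$, $1\leq J\leq p$,
\begin{equation}\label{cond}
n\geq C_1\tmin^{-2}\,\uu\log p\qquad\mbox{and}\qquad\uu\geq C_2(1+s)^2 .
\end{equation}
\begin{enumerate}
\item For all $k\geq1$,
\begin{equation}\label{bound1}
D_k\leq\left(1-\frac35\frac Jp\right)^k+\frac5p+2\,\PE_\star[R_k].
\end{equation}
\item If moreover $\uu\geq C_2(1+s)^2\log p$, then for all $k\geq1$,
\begin{equation}\label{bound2}
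D_k\leq\left(1-\frac35\frac Jp\right)^k+\frac5p+k\,e^{-\lambda/10}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:proof:thm}.
\end{proof}

The first inequality in (\ref{cond}) is the missing upper bound on $\uu$. Up to the value of $C_1$, it follows from (\ref{aw:cond}) whenever $\uu\leq C_2(1+s)^3$. Part (1) then gives everything that the argument of \cite{AW21} gives apart from its sparsity lemma (\cite[Lemma 7]{AW21}). Indeed, that lemma would imply $\PE_\star[R_k]\leq2/p$, and so (\ref{aw:bound}).

Part (2) replaces that lemma. For any $\kappa>0$, if $\uu$ also exceeds $100(\kappa+1)^2(1+s)^2\log p$, then (\ref{bound2}) implies (\ref{aw:bound}) for all $k\leq p^\kappa$. This requires $n\tmin^2$ to be at least of order $(1+s)^2(\log p)^2$, which (\ref{aw:cond}) does not always ensure. The proof in \cite{AW21} implicitly requires more, namely order $(1+s)^4(\log p)^2$, since it absorbs $\uu\log p$ into $\tmin\sqrt n$.

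\begin{remark}\label{rem:restart}
A small change in the algorithm gives (\ref{aw:bound}) for all $k$. In the setting of part (2), with $C_2\geq900$, send the chain back to $\emptyset$ with probability $p^{-2}$ after each iteration. At iteration $k$, the time since the last start has mean at most $p^2$, and takes each value below $k$ with probability at most $p^{-2}$. Averaging (\ref{bound2}) over this time gives $D_k\leq(1-3J/(5p))^k+8/p$ for the modified chain.
\end{remark}

\section{Two counterexamples}\label{sec:examples}

In both examples $\sigma=1$, $n=p$, $J=1$, $\|\theta_\star\|_\infty=1$ and $Y=X\theta_\star$. For large $p$, H\ref{H} holds with $c_0=c_1=c_2=1$, so the constants in (\ref{aw:cond})--(\ref{aw:bound}) do not vary with $p$.

\begin{proposition}\label{prop}
\begin{enumerate}
\item If $X=\sqrt p\,I_p$, $\theta_\star=e_1$ and $\uu=p/\log p$, then $\lim_{p\to\infty}\lim_{k\to\infty}D_k=1$.
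\item Let $\mu=\sqrt{(\log p)/p}$, $\theta_\star=h\mu e_1+e_2$, and $X=\sqrt p\,x$ with
\[x_1=e_1,\qquad x_2=e_2,\qquad x_i=\mu(e_1+e_2)+\sqrt{1-2\mu^2}\,e_i\quad(i\geq3).\]
If $\uu$ and $h>0$ are fixed, with $\uu$ and $h^2/\uu$ large enough, then $\liminf_{p\to\infty}D_{3p}\geq1/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Section \ref{sec:proof:prop}.
\end{proof}

Whatever $C_1$ and $C_2$ are, the first example satisfies (\ref{aw:cond}) for large $p$, while the right side of (\ref{aw:bound}) has iterated limit $0$. With $\uu\geq9C_2$ and $h^2\geq C_1\max(9,\uu)$, the second example satisfies both (\ref{aw:cond}) and (\ref{cond}). Yet at $k=3p$ the right side of (\ref{aw:bound}) tends to $e^{-9/10}<0.41$.

In the second example the strong variable, before it is found, draws about $p/\log p$ irrelevant variables into the model, and these then hide the weak variable. This contradicts \cite[Lemma 7]{AW21}, according to which $|\delta^{(k)}|\leq s+2\log p$ with high probability. The proof of that lemma bounds the probability of $r$ false inclusions by $2^{-r}$, without counting the ways to place them among the $kJ$ updates.

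\section{Some concluding remarks}\label{sec:conclusion}

Two questions remain. First, we do not know whether the factor $k$ in (\ref{bound2}) can be removed, so we make no claim about the invariant distribution of the unmodified chain. Second, Proposition \ref{prop} shows that $\uu$ must grow with $p$, but not that (\ref{aw:bound}) needs the full factor $\log p$. That factor is needed to keep irrelevant variables out, even with an orthogonal design and Gaussian errors. In that case, at the first update of an irrelevant variable, $\beta_jg_j$ is a product of two independent standard normal variables. Hence $\Lambda_j\geq0$ with probability at least $\PP(Z>(2\sa)^{1/4})^2$, which is $p^{-o(1)}$ when $\uu=o(\log p)$.

\appendix

\section{Proof of Theorem \ref{thm}}\label{sec:proof:thm}

Let $L=\log p$ and $\beta_\star=\sqrt N\theta_\star$, so that $y=x\beta_\star+\varepsilon$. Let $b=\sqrt N\,\tmin$ and $\mu=\sqrt{c_0L/n}$. Then $|\langle x_i,x_j\rangle|\leq\mu$ for $i\neq j$, and $m\mu=1/4$. The letter $C$ stands for constants that depend only on $\sigma^2,\|\theta_\star\|_\infty,c_0,c_1,c_2$, and not on $C_1,C_2$. We take $C_1$ and $C_2$ large. By (\ref{cond}), $\tmin\leq\|\theta_\star\|_\infty$ and $n\leq c_2p$, we then have
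\begin{equation}\label{sizes}
N\geq4,\quad 4s\leq m,\quad\log(1+N)\leq CL,\quad 9\leq\uu L\leq\sa\leq2\uu L,\quad b^2\geq256\,\uu L.
\end{equation}

\medskip
\paragraph{\texttt{(a) The noise}}
Let $P_A$ be the orthogonal projection onto the span of $\{x_j:j\in A\}$, and let $\mathcal E$ be the event
\[\|P_A\varepsilon\|_2^2\leq K|A|L\quad\mbox{ for all }A\subseteq\{1,\ldots,p\}.\]
The unit sphere of this span has a $1/2$-net of at most $5^{|A|}$ points (\cite[Corollary 4.2.13]{V18}), and $\|P_A\varepsilon\|_2\leq2\max_v\langle v,\varepsilon\rangle$, with $v$ ranging over the net. Hence, for $K$ large enough in terms of $c_1$,
\[\PP_\star(\mathcal E^c)\leq c_1\sum_{i\geq1}\left(5p^{1-K/8}\right)^i\leq\frac1p .\]
So $\mathcal E^c$ contributes at most $1/p$ to $D_k$. From now on we fix data in $\mathcal E$. In particular $|\langle x_j,\varepsilon\rangle|\leq\sqrt{KL}$ for all $j$.

\medskip
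\paragraph{\texttt{(b) Posterior concentration}}
Integrating $\theta$ out of (\ref{post}) gives
\begin{gather*}
\Pi(\delta\vert\D)\propto p^{-\uu|\delta|}\det(I+Nx_\delta'x_\delta)^{-1/2}e^{-H(\delta)/2},\\
H(\delta)=\min_{\beta=\beta_\delta}\left\{\|y-x\beta\|_2^2-\|\varepsilon\|_2^2+N^{-1}\|\beta\|_2^2\right\}.
\end{gather*}
The determinant is at least $1$, and for $\delta=\delta_\star$ it is at most $(1+N)^s$ by Hadamard's inequality. Taking $\beta=\beta_\star$ shows that $H(\delta_\star)\leq\|\theta_\star\|_2^2\leq Cs$.

Let $\delta\neq\delta_\star$, $d=|\delta_\star\setminus\delta|$, $f=|\delta\setminus\delta_\star|$ and $A=\delta\cup\delta_\star$. For $\beta=\beta_\delta$ and $v=x(\beta-\beta_\star)$,
\[\|y-x\beta\|_2^2-\|\varepsilon\|_2^2=\|v\|_2^2-2\langle v,P_A\varepsilon\rangle\geq\tfrac12\|v\|_2^2-2K(s+f)L .\]
If $f\leq3s$, then $|A|\leq m$, so $\|v\|_2^2\geq(1-m\mu)\|\beta-\beta_\star\|_2^2\geq\frac34db^2\geq8d\uu L$. Therefore
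\[\log\frac{\Pi(\delta\vert\D)}{\Pi(\delta_\star\vert\D)}\leq\left(d-f-2d\,\mathbf 1_{\{f\leq3s\}}\right)\uu L+C(s+f)L .\]
The factor in front of $\uu L$ is at most $-(d+f)/2$. This is clear if $f\leq3s$, and otherwise it follows from $f>3d$. Also $s+f\leq(1+s)(d+f)$. Since $\uu\geq C_2(1+s)^2$, the ratio is at most $p^{-3(d+f)}$. Now $d+f$ is the Hamming distance from $\delta$ to $\delta_\star$, so
\begin{equation}\label{conc}
\Pi(\delta\neq\delta_\star\vert\D)\leq(1+p^{-3})^p-1\leq\frac1p .
\end{equation}

\medskip
\paragraph{\texttt{(c) One iteration from a sparse model}}
Let $|\delta|\leq m$, and draw $\beta$ as in (STEP 1). Let $\hat\beta$ be its mean and $\xi=\|\beta-\hat\beta\|_\infty$. The matrix $M$ in (\ref{gauss}) satisfies $\|M-I\|_\infty\leq m\mu+1/N\leq1/2$, hence $\|M^{-1}\|_\infty\leq2$. In particular every $\beta_j$ has variance at most $2$, and
\begin{equation}\label{tail}
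\PP(\xi>\zeta)\leq2p\,e^{-\zeta^2/4},\qquad\zeta>0 .
\end{equation}
Put $B=2(\sqrt{KL}+\mu\|\beta_\star\|_1+\|\beta_\star\|_\infty/N)$, and note that $B\leq Cs\sqrt L$. We claim that, whatever $\mathsf J$ is,
\begin{equation}\label{key}
|\beta_j-\beta_{\star j}|\leq B+\xi\quad(j\in\delta),\qquad\quad|g_j-\beta_{\star j}|\leq B+\xi\quad(j\in\mathsf J).
\end{equation}
The first bound follows from
\[[\hat\beta-\beta_\star]_\delta=M^{-1}\left(x_\delta'\varepsilon+x_\delta'x_{\delta^c}[\beta_\star]_{\delta^c}-N^{-1}[\beta_\star]_\delta\right).\]
For the second, $j\in\mathsf J$ implies $j\notin\vartheta$, so that
\[g_j-\beta_{\star j}=\langle x_j,\varepsilon\rangle+\sum_{i\notin\vartheta,\,i\neq j}\langle x_j,x_i\rangle\beta_{\star i}+\sum_{i\in\vartheta}\langle x_j,x_i\rangle(\beta_{\star i}-\beta_i).\]
By the first bound, this is at most $B/2+m\mu(B+\xi)\leq B+\xi$ in absolute value.

\medskip
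\paragraph{\texttt{(d) Relevant variables, and part (1)}}
Fix $j\in\delta_\star$. Suppose that $|\delta|\leq m$ and $j\in\mathsf J$. By (\ref{tail}), $\xi\leq\sqrt{12L}$ with probability at least $1-1/p$. On that event $B+\xi\leq2\sqrt{\uu L}\leq b/2$, so (\ref{key}) gives $|g_j|\geq b/2$. If also $|\beta_j|\geq1/2$, then (\ref{odds}) and (\ref{sizes}) give
\[\Lambda_j\geq-\sa-1+b^2/64\geq L .\]
When $j\in\delta$, the condition $|\beta_j|\geq1/2$ holds on the same event, by (\ref{key}). When $j\notin\delta$, it fails with probability $\PP(|Z|<1/2)\leq(2\pi)^{-1/2}<2/5$. Hence the update of $j$ returns $0$ with probability at most $\frac25\mathbf 1_{\{j\notin\delta\}}+\frac2p$.

Since $j\in\mathsf J$ with probability $J/p$, independently of $(\delta,\beta)$, the sequence $z_t=\PP(\delta_j^{(t)}=0)$ satisfies
\[z_{t+1}\leq\left(1-\frac Jp\right)z_t+\frac Jp\left(\frac25z_t+\frac2p+R_k\right),\qquad t<k .\]
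Iterating,
\begin{equation}\label{zk}
z_k\leq\left(1-\frac35\frac Jp\right)^k+\frac{10}{3p}+\frac53R_k .
\end{equation}
By (\ref{conc}), $|\PP(\delta_j^{(k)}=1)-\Pi(\delta_j=1\vert\D)|\leq\max(z_k,1/p)$. This is at most the right side of (\ref{zk}), which does not depend on $j$. Averaging over the data and adding $1/p$ for $\mathcal E^c$ proves (\ref{bound1}).

\medskip
\paragraph{\texttt{(e) Irrelevant variables, and part (2)}}
Now $\lambda\geq\sqrt{C_2}\,L$, so $\zeta=\sqrt{\lambda/2}$ satisfies $B\leq s\zeta$. Suppose that $\delta\subseteq\delta_\star$ and $\xi\leq\zeta$. For $j\in\mathsf J\setminus\delta_\star$ we have $|\beta_j|\leq\zeta$, and $|g_j|\leq(1+s)\zeta$ by (\ref{key}). Thus $|\beta_jg_j|\leq\frac12\sqrt{\uu L}$, and by (\ref{odds}),
\[\Lambda_j\leq-\uu L+\tfrac12\left(1+\sqrt{\uu L}\right)+\tfrac14\uu L\leq-\tfrac12\uu L .\]
With (\ref{tail}), the probability that one iteration leaves $\{\delta:\delta\subseteq\delta_\star\}$ is therefore at most
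\[2p\,e^{-\lambda/8}+p\,e^{-\uu L/2}\leq3p\,e^{-\lambda/8}\leq\tfrac12e^{-\lambda/10}.\]
The chain starts in that set and $s\leq m$, so $R_k\leq\frac k2e^{-\lambda/10}$ on $\mathcal E$. Inserting this in (\ref{zk}) and concluding as in (d) proves (\ref{bound2}).\hfill$\square$

\section{Proof of Proposition \ref{prop}}\label{sec:proof:prop}

Here $N=p$ and $\sa=(\uu+1/2)L$, with $L=\log p$. Limits are taken as $p\to\infty$, and estimates for one iteration are uniform over the states considered.

\medskip
\paragraph{\texttt{(a) The first example}}
The posterior is a product over coordinates. Its odds in favor of $\delta_1=1$ are at most $p^{-\uu}e^{\|y\|_2^2/2}=e^{-p/2}$. In the algorithm $g_1=\sqrt p$ in every state, and the law of $\beta_1$ depends only on $\delta_1$. So $\{\delta_1^{(k)}\}$ is a two-state Markov chain. If $\delta_1=0$, then $\Lambda_1/p\to\beta_1^2/2-1$, and an update returns $1$ with probability tending to $\PP(Z^2>2)>0$. If $\delta_1=1$, then $\beta_1=\sqrt p+O_P(1)$, and by (\ref{odds}) an update returns $0$ with probability $o(1)$. Hence $\lim_k\PP(\delta_1^{(k)}=1)\to1$, which proves (1).

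\medskip
\paragraph{\texttt{(b) The second example: single updates}}
We have $y=h\sqrt L\,e_1+\sqrt p\,e_2$. Condition (\ref{cond}) holds and $\varepsilon=0$, so $\Pi(\delta_1=1\vert\D)\to1$ by (\ref{conc}). It remains to prove that $\liminf_p\PP(\delta_1^{(3p)}=0)\geq1/2$.

Fix $T>0$, and let $\eta=\PP(|Z|>T/(26h))$. Consider a state $\delta$ with $1\notin\delta$, and put $F=\delta\setminus\{1,2\}$, $f=|F|$. We show the following for large $p$.
\begin{enumerate}
\item[(i)] If $2\notin\delta$ and $f\mu^2\leq T$, an update of any $i\geq3$ outside $\delta$ returns $1$ with probability at least $\alpha=\alpha(\uu,T)>0$.
\item[(ii)] An update of variable $2$ returns $1$ with probability $1-o(1)$.
\item[(iii)] If $2\in\delta$ and $f\mu^2\geq T/25$, an update of variable $1$ returns $1$ with probability at most $\eta+o(1)$.
\end{enumerate}

The residual $r=y-x\beta_\delta$ is Gaussian with covariance $x_\delta M^{-1}x_\delta'\preceq I$, and $g_j=\langle x_j,r\rangle+\delta_j\beta_j$ because $J=1$. With $S=\mu\sum_{i\in F}\beta_i$,
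\[r_1=h\sqrt L-S,\qquad r_2=\sqrt p-S-\delta_2\beta_2,\qquad r_i=-\sqrt{1-2\mu^2}\,\delta_i\beta_i\quad(i\geq3).\]
Denote means by hats. By (\ref{gauss}), $\langle x_i,\hat r\rangle=\hat\beta_i/p$ for $i\in\delta$. Summing over $i\in F$ gives
\[\hat S=\phi\,(\hat r_1+\hat r_2),\qquad\phi=\frac{f\mu^2}{1-2\mu^2+1/p}\in[f\mu^2,2f\mu^2].\]

\emph{Case $2\notin\delta$.} Then $\hat r_1+\hat r_2=(\sqrt p+h\sqrt L)/(1+2\phi)$. In (i), $g_i=\mu(r_1+r_2)$ therefore has mean at least $\sqrt L/(1+4T)$ and variance at most $1$. By (\ref{odds}), outside an event of probability $o(1)$, we have $\Lambda_i\geq0$ as soon as the standard normal $\beta_i$ exceeds a constant depending on $\uu$ and $T$. This proves (i). Since $\hat r_2-\hat r_1=\sqrt p-h\sqrt L$, the mean of $g_2=r_2$ is at least $(\sqrt p-h\sqrt L)/2$. With (\ref{odds}) this gives (ii) in this case.

\emph{Case $2\in\delta$.} The mean $\hat\beta$ minimizes $\|y-x\beta\|_2^2+\|\beta\|_2^2/p$ over $\beta=\beta_\delta$. Comparing with $\beta=0$ gives $|\hat r_2|=|\hat\beta_2|/p\leq\|y\|_2/\sqrt p\leq2$. From $(1+\phi)\hat r_1=h\sqrt L-\phi\hat r_2$ we get
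\[|\hat r_1|\leq2+\frac{h\sqrt L}{1+f\mu^2}.\]
Thus $g_2=\sqrt p-h\sqrt L+r_1$ and $\beta_2=g_2-r_2$ both equal $\sqrt p+O_P(\sqrt L)$, and (\ref{odds}) again gives (ii). In (iii), $|g_1|=|r_1|\leq26h\sqrt L/T$ with probability $1-o(1)$. So $(\beta_1g_1)^2\leq L$ and $|\beta_1|\leq T/(26h)$ with probability at least $1-\eta-o(1)$. On that event (\ref{odds}) gives $\Lambda_1\leq-(\uu-1/2)L+O(1)\to-\infty$, which proves (iii).

\medskip
\paragraph{\texttt{(c) The second example: the trajectory}}
Let $f_0=\lceil T/\mu^2\rceil=o(p)$. Let $\tau$ be the first time at which either $f=f_0$ or one of the variables $1,2$ has been updated. By (i), before $\tau$ the mean increment of $f$ is at least $\alpha(p-2-f_0)/p-f_0/p\geq\alpha/2$. Optional stopping gives $\PE[\tau]\leq2f_0/\alpha=o(p)$. The probability that variable $1$ or $2$ is updated by time $\tau$ is $2\PE[\tau]/p=o(1)$. So with probability $1-o(1)$, $\tau\leq3p$ and $\delta^{(\tau)}$ consists of $f_0$ irrelevant variables.

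Start from such a state and run $3p$ further iterations. Each of the $f_0$ variables is never updated with probability $(1-1/p)^{3p}\to e^{-3}>1/25$, and these events are pairwise negatively correlated. By Chebyshev's inequality, with probability $1-o(1)$ we have $f\mu^2\geq T/25$ throughout. By symmetry, with probability at least $1/2$ variable $1$ is not updated before variable $2$. Each of these two variables is updated three times on average. So the probability that some update covered by (ii) returns $0$, or that some update covered by (iii) returns $1$, is at most $3\eta+o(1)$.

It follows that with probability at least $1/2-3\eta-o(1)$, variable $1$ stays out of the model from time $\tau$ to time $\tau+3p$, an interval that contains $3p$. Letting $p\to\infty$ and then $T\to\infty$, so that $\eta\to0$, proves (2).\hfill$\square$

\begin{thebibliography}{99}

\bibitem{AB18} Y. Atchad\'e and A. Bhattacharyya. An approach to large-scale quasi-Bayesian inference with spike-and-slab priors. arXiv:1803.10282, 2018.

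\bibitem{AW21} Y. Atchad\'e and L. Wang. A fast asynchronous MCMC sampler for sparse Bayesian inference. arXiv:2108.06446, August 2021.

\bibitem{AW23} Y. Atchad\'e and L. Wang. A fast asynchronous Markov chain Monte Carlo sampler for sparse Bayesian inference. \emph{J. R. Stat. Soc. Ser. B} 85, 1492--1516. doi:10.1093/jrsssb/qkad078.

\bibitem{DOR16} C. De Sa, K. Olukotun and C. R\'e. Ensuring rapid mixing and low bias for asynchronous Gibbs sampling. \emph{ICML}, 2016. arXiv:1602.07415.

\bibitem{GM97} E. I. George and R. E. McCulloch. Approaches for Bayesian variable selection. \emph{Statist. Sinica} 7, 339--373, 1997.

\bibitem{KSTZ26} S. Kumar, P. Sarkar, K. Tian and Y. Zhu. High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873, 2026.

\bibitem{Lounici08} K. Lounici. Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. \emph{Electron. J. Stat.} 2, 90--102, 2008.

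\bibitem{MB88} T. J. Mitchell and J. J. Beauchamp. Bayesian variable selection in linear regression. \emph{J. Amer. Statist. Assoc.} 83, 1023--1032, 1988.

\bibitem{NH14} N. N. Narisetty and X. He. Bayesian variable selection with shrinking and diffusing priors. \emph{Ann. Statist.} 42, 789--817, 2014.

\bibitem{Tropp04} J. A. Tropp. Greed is good: algorithmic results for sparse approximation. \emph{IEEE Trans. Inform. Theory} 50, 2231--2242, 2004.

\bibitem{V18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{YWJ16} Y. Yang, M. J. Wainwright and M. I. Jordan. On the computational complexity of high-dimensional Bayesian variable selection. \emph{Ann. Statist.} 44, 2497--2532, 2016.

\bibitem{ZYVRR22} Q. Zhou, J. Yang, D. Vats, G. O. Roberts and J. S. Rosenthal. Dimension-free mixing for high-dimensional Bayesian variable selection. \emph{J. R. Stat. Soc. Ser. B} 84, 1751--1784, 2022.

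\end{thebibliography}

\end{document}
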